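# The Price of Corruption for Contextual Bandits with Regression Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual bandit algorithms for general function classes are usually made efficient by a reduction to regression. With $K$ arms, $T$ rounds and total corruption $C$, existing regression-based algorithms pay an extra regret of order $\sqrt{KCT}$ or $dC$, where $d$ is the eluder dimension of the class. An algorithm that enumerates the class pays only $O(C)$. We determine the price for oracle-efficient algorithms. We give an algorithm that uses only square-loss oracles, knows neither $C$ nor $d$, and pays $\tilde O(\min\{C\sqrt{Kd},\sqrt{KCT}\})$. We then prove a lower bound that matches it up to logarithmic factors whenever $d$ exceeds $K$ by a polylogarithmic factor. The lower bound holds even if the player can minimize arbitrary convex objectives over the class, the contexts are i.i.d., and the attacker is oblivious.

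## 1 INTRODUCTION

In a contextual bandit problem, a player repeatedly sees a context, pulls one of $K$ arms and observes the reward of that arm only. The mean rewards are given by an unknown member of a function class $\mathcal F$. The player wants small regret over $T$ rounds relative to the best arm of each round.

Useful classes are too large to enumerate, so modern algorithms access them through regression. For clean rewards this restriction is free: Foster and Rakhlin (2020) and Simchi-Levi and Xu (2022) obtain the optimal regret $\tilde O(\sqrt{KT\ln|\mathcal F|})$ from square-loss oracles.

The picture is incomplete when an attacker can shift the mean rewards by a total of $C$. EXP4 (Auer et al., 2002), run on the greedy policies of $\mathcal F$, loses only an additional $2C$, but it keeps one weight per function. The regression reduction of Foster et al. (2020) loses $O(\sqrt{KCT})$. Uncertainty-weighted regression (Ye et al., 2023) loses $\tilde O(dC)$, and its leading term also grows with the eluder dimension $d$. To our knowledge, it was open whether these bounds can be improved, and in particular whether a reduction to regression can match EXP4.

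We settle both questions. Our contributions are as follows.

1. We propose CapCB, which uses weighted least squares and online regression and has regret
$$\tilde O\Big(\sqrt{KT\ln|\mathcal F|}+\min\big\{C\sqrt{Kd},\ \sqrt{KCT}\big\}\Big).$$
For example, take $K=2$, $C=d=T^{1/3}$ and $\ln|\mathcal F|=\tilde O(1)$. Both earlier regression bounds are of order $T^{2/3}$, and ours is $\tilde O(\sqrt T)$.
2. CapCB needs neither $C$ nor $d$, and it allows contexts and corruptions to be chosen adaptively.
3. We prove a matching lower bound on the corruption term, for players that make polynomially many adaptive calls with any convex objectives. Hence no reduction to regression matches EXP4, and switching to another convex loss does not help.

**Notations:** We write $[n]=\{1,\dots,n\}$, $\ell=\log_2T$ and $\iota=\ln(3T^2)$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ln T$. The point mass at $u$ is $\delta_u$, and $\mathbf e_a$ is a standard basis vector. For a function $\psi$ and a measure $P$, $\psi P$ is the measure with density $\psi$ with respect to $P$.

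## 2 RELATED WORK

Lykouris et al. (2018) introduced corrupted multi-armed bandits. They handled an unknown budget by running the more robust copies of an algorithm less often. For linear contextual bandits, Ding et al. (2022) enlarge the confidence radius according to a guessed budget and let a top layer choose the guess from a geometric grid. Wei et al. (2022) instead discard guesses by a statistical test. Our top layer combines these three devices.

He et al. (2022) obtain a corruption term $\tilde O(dC)$ for linear rewards by down-weighting uncertain samples, and Ye et al. (2023) extend this to an eluder-type dimension. Both tolerate an attacker who sees the pulled arm, which is stronger than ours. Liu et al. (2024) separate the two attackers for linear bandits. Our cap on the influence of a round is a form of uncertainty weighting.

Among reductions to regression, Foster et al. (2020) adapt to unknown mean-squared misspecification, which gives $\sqrt{KCT}$ against an oblivious attacker. Qin and Zhang (2026) obtain the same $\sqrt{CT}$ dependence with offline oracles and known $C$. We use inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), confidence sets built from online predictions (Abbasi-Yadkori et al., 2012), and intervals computed by regression (Foster et al., 2018). Jia et al. (2024) combine inverse gap weighting with the eluder dimension to get variance-dependent bounds. Table 1 summarizes the guarantees.

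On the negative side, Long and Servedio (2010) and Amortila et al. (2024) show that a single convex fit can be fragile. Krishnamurthy et al. (2021) prove a misspecification lower bound for a restricted family of action distributions. These results do not cover arbitrary players with many adaptive calls. The oracle lower bound of Hazan and Koren (2016) concerns fully adversarial online learning from an offline oracle. Our instance has i.i.d. contexts, and the player is also given an online oracle.

**Table 1:** Regret bounds up to logarithmic factors.

| Algorithm | Clean term | Corruption term | Regression-based | Adapts to every $C$ |
|---|---|---|---|---|
| EXP4 | $\sqrt{KT\ln\lvert\mathcal F\rvert}$ | $C$ | ✗ | ✓ |
| Foster et al. (2020) | $\sqrt{KT\ln\lvert\mathcal F\rvert}$ | $\sqrt{KCT}$ | ✓ | ✓ |
| Ye et al. (2023) | $\sqrt{dT\ln\lvert\mathcal F\rvert}$ | $dC$ | ✓ | ✗ |
| **CapCB (this work)** | $\sqrt{KT\ln\lvert\mathcal F\rvert}$ | $\min\{C\sqrt{Kd},\sqrt{KCT}\}$ | ✓ | ✓ |

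## 3 PROBLEM SETTING

Let $2\le K\le T$. Let $\mathcal F$ be a class of functions $\mathcal X\times[K]\to[-1,1]$ that contains the true model $f^*$.

**Attack.** In round $t$ the attacker picks a context $x_t$ and, for each arm $a$, a reward distribution on $[-1,1]$ with mean $\tilde f_t(a)$. It knows $f^*$, the algorithm and the past, but not the player's random draws in round $t$. The player sees $x_t$, pulls $a_t$ and observes its reward $y_t$. We require
$$\sum_{t=1}^Tc_t\le C,\qquad c_t=\max_a|\tilde f_t(a)-f^*(x_t,a)|.$$
We write $\mathbb E_t$ for expectation given everything that precedes the player's draws in round $t$. The regret is
$$R(T)=\sum_{t=1}^T\Big(\max_af^*(x_t,a)-f^*(x_t,a_t)\Big).$$

**Oracles.** The player accesses $\mathcal F$ only through oracles, and its guarantee must hold for every valid implementation of them. We write $z$ for a context–arm pair and assume that the minima below are attained.

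* The *least-squares oracle* returns a minimizer over $\mathcal F$ of $\sum_iw_i(f(z_i)-y_i)^2$, for given $w_i\ge0$ and $y_i\in[-1,1]$.
* The *online oracle* maps a sequence of labeled examples and a new point to a prediction in $[-1,1]$. On every sequence of at most $T$ examples with labels in $[-1,1]$, its successive predictions $\hat y_i$ satisfy
$$\sum_i(\hat y_i-y_i)^2-\min_{f\in\mathcal F}\sum_i(f(z_i)-y_i)^2\le R_{\rm sq}.$$
The loss is $1/8$-exp-concave, so exponential weights achieves $R_{\rm sq}=8\ln|\mathcal F|$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3).
* The *convex oracle* takes any convex $\Phi:\mathbb R^{\mathcal X\times[K]}\to\mathbb R\cup\{+\infty\}$ and returns the whole table of a minimizer of $\Phi$ over $\mathcal F$. It subsumes least squares, other convex losses, regularizers and convex constraints.

Our algorithm uses the first two oracles. Our lower bound allows all three.

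**Eluder dimension.** Points $z_1,\dots,z_n$ form an *eluder sequence* at scale $\alpha$ if there are $f_0,f_1,\dots,f_n\in\mathcal F$ such that, for every $i\in[n]$,
$$|f_i(z_i)-f_0(z_i)|>\alpha,\qquad\sum_{k<i}\big(f_i(z_k)-f_0(z_k)\big)^2\le\alpha^2 .$$
We say that $\mathcal F$ has dimension at most $d$, for an integer $d\geq 1$, if no eluder sequence at a scale $\alpha\ge1/T$ is longer than $d$. This is the centered version (Foster et al., 2021) of the dimension of Russo and Van Roy (2013), and it is no larger than theirs.

## 4 CONTEXTUAL BANDIT UNDER KNOWN CORRUPTION LEVEL

Define
$$B_0=2\sqrt{KT(R_{\rm sq}+32\iota)},\qquad B^*=\min\Big\{400\,C\sqrt{Kd\ln(2T)},\ 6\sqrt{KCT}\Big\}.$$
Our base algorithm has one parameter, its *level* $B\in[B_0,T]$, and it succeeds whenever $B\ge B^*$.

We will later run several copies of it. We therefore let a copy *propose* a distribution $p_t$ over arms in every round. The proposal is followed with a probability $q_t\ge B_0^2/B^2$, which is known before the player's draws. A copy running alone has $q_t=1$.

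The copy obtains predictions $\hat f_s(a)$ from the online oracle and assigns them weights $v_s(a)$. It measures the distance of a function from these predictions by
$$S_t(f)=\sum_{s<t}\sum_av_s(a)\big(f(x_s,a)-\hat f_s(a)\big)^2 .$$

---

**Algorithm 1: One copy at level $B$**

Set $\gamma=KT/B$ and $\Lambda=1$, and start with an empty history for the online oracle. In round $t$:

1. Obtain $\hat f_t(a)$ for every arm, and let $g_t(a)=\max_b\hat f_t(b)-\hat f_t(a)$.
2. Call $\theta\in\{-1,-1+\frac1T,\dots,1\}$ *plausible* for arm $a$ if
$$\min_{f\in\mathcal F}\big\{S_t(f)+BT^2(f(x_t,a)-\theta)^2\big\}\le2B .\tag{1}$$
If some arm has no plausible value, retire. Otherwise let $I_t(a)=[\theta_{\min}-\frac1T,\theta_{\max}+\frac1T]\cap[-1,1]$, where $\theta_{\min},\theta_{\max}$ are the extreme plausible values for $a$. Let $W_t(a)$ be the length of $I_t(a)$.
3. Set $\Lambda_t=\Lambda$. Let $\tau_t$ be the least $\tau\ge B/T$ with $\sum_a\frac{W_t(a)}{g_t(a)+\tau}\le\Lambda_t$, and set $v_t(a)=\frac1{g_t(a)+\tau_t}$. The round is *capped* if $\tau_t>B/T$.
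4. Propose $p_t(a)=v_t(a)/\gamma$ for all arms except one maximizer of $\hat f_t$, which takes the remaining mass.
5. If the proposal is followed, append $((x_t,a_t),\tilde y_t)$ to the history with probability $\frac{B_0^2}{B^2q_t}\cdot\frac{v_t(a_t)}{\gamma p_t(a_t)}$. The label $\tilde y_t$ is $y_t$ if $\hat f_t(a_t)\in I_t(a_t)$. It is $-1$ if the prediction lies above the interval, and $+1$ if it lies below.
6. If the sum of $\tau_s$ over the capped rounds since the last doubling exceeds $B$, double $\Lambda$.

---

Since $v_t(a)/\gamma\le1/K$, we have $p_t(a)\ge v_t(a)/\gamma$ for all arms, so Steps 4 and 5 are well defined. Each test (1) is one least-squares call.

Step 5 uses a reward only when the prediction lies inside the interval. Outside it, the direction of the error is already known. One unit of corruption can therefore add only $O(\sum_av_t(a)W_t(a))$ to the weighted prediction error, and Step 3 caps this sum at $\Lambda$. The cap costs regret $O(\tau_t)$ per round. These costs total $\tilde O(KdB/\Lambda^2)$, so the cap stops doubling near $\sqrt{Kd}$.

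**Lemma 1.** *In every execution, over the rounds in which the copy makes a proposal,*
$$\Lambda_t\le\bar\Lambda:=\min\Big\{50\sqrt{Kd\ln(2T)},\ \frac{4KT}B\Big\},\qquad\sum_t\tau_t\le5\ell B .$$

Note that $\bar\Lambda\geq 1$, and that $B\ge B^*$ implies
$$8C\le8\bar\Lambda C\le B.\tag{2}$$

**Lemma 2.** *If $B\ge B^*$, then with probability at least $1-e^{-\iota}$ the copy never retires, and $S_{t+1}(f^*)\le B$ after each of its rounds $t$.*

Let $r_t=\max_af^*(x_t,a)-\sum_ap_t(a)f^*(x_t,a)\ge0$ be the regret of the proposal, and let $\rho_t=\sum_{s\le t}r_s$.

**Theorem 1.** *If $B\ge B^*$, then on the event of Lemma 2, $\rho_t\le21\ell B$ for as long as the copy is run.*

The proofs are in the supplementary material.

## 5 PROPOSED ALGORITHM - CapCB

### 5.1 Contextual bandit under unknown corruption level

The right level depends on $C$ and $d$, so we run copies at geometrically spaced levels. A copy whose level is too high is followed rarely enough to be harmless. A copy whose level is too low is stopped once a higher copy clearly outperforms it.

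---

**Algorithm 2: CapCB**

Activate a copy $j$ of Algorithm 1 at level $B_j=2^jB_0$ for every $j\ge1$ with $B_j\le T$. In round $t$:

1. Each active copy $j$ proposes $p_{t,j}$, or retires and becomes inactive. If no copy is left, pull any arm.
2. Give each active copy the probability $q_{t,j}=4^{-j}$, and add the remaining mass to the lowest active copy.
3. Draw $j_t\sim q_t$, pull $a_t\sim p_{t,j_t}$, and let all active copies finish the round.
4. Let $G_{t,j}=\sum_{s\le t}\mathbf 1\{j_s=j\}\,y_s/q_{s,j}$. Stop every copy $i$ for which some active $j>i$ has $G_{t,j}-G_{t,i}>22\ell B_j$.

---

There are at most $\ell$ copies, so a round uses $O(KT\log T)$ oracle calls.

### 5.2 Regret analysis

Let $j^*$ be the least $j\ge1$ with $2^jB_0\ge B^*$, and put $\bar B=2^{j^*}B_0$. Then $\bar B\le2\max\{B_0,B^*\}$. If $\bar B>T$, then $R(T)\le2T\le2\bar B$ and Theorem 2 below is immediate. We may therefore assume that copy $j^*$ exists.

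Set $q_{t,j}r_{t,j}=0$ for inactive copies. Then
$$\mathbb E[R(T)]=\mathbb E\Bigg[\underbrace{\sum_{j\le j^*}\sum_tq_{t,j}r_{t,j}}_{\text{Term (A)}}+\underbrace{\sum_{j>j^*}\sum_tq_{t,j}r_{t,j}}_{\text{Term (B)}}\Bigg].$$

**Lemma 3.** *With probability at least $1-1/T$, both of the following hold.*

*(a) Any two copies $i,j$ that propose in round $t$ satisfy*
$$\big|(G_{t,j}-G_{t,i})-(\rho_{t,i}-\rho_{t,j})\big|\le2C+(B_i+B_j)/8 .$$

*(b) Every copy $j\ge j^*$ stays active and has $\rho_{T,j}\le21\ell B_j$.*

**Lemma 4.** *On the event of Lemma 3, Term (A) is at most $44\ell^2\bar B$ and Term (B) is at most $6\ell\bar B$.*

*Proof.* Let $i<j^*$, and let $t$ be the last round in which copy $i$ proposes. It was not stopped after round $t-1$. Lemma 3 and (2) give
$$\rho_{t,i}\le2+\rho_{t-1,j^*}+22\ell\bar B+2C+\bar B/4\le44\ell\bar B .$$
The same bound holds for $i=j^*$. Since $r_{t,i}\ge0$, $q_{t,i}\le1$ and $j^*\le\ell$, the bound on Term (A) follows.

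A copy $j>j^*$ is never the lowest active copy, so $q_{t,j}=4^{-j}$. Term (B) is therefore at most $\sum_{j>j^*}4^{-j}\cdot21\ell\,2^jB_0\le6\ell\bar B$. ∎

The failure event contributes at most $2$ to the expectation, which proves our upper bound.

**Theorem 2.** *Without knowledge of $C$ or $d$, CapCB satisfies*
$$\mathbb E[R(T)]\le100\,\ell^2\max\{B_0,B^*\}+2=\tilde O\Big(\sqrt{KT(1+R_{\rm sq})}+\min\big\{C\sqrt{Kd},\sqrt{KCT}\big\}\Big).$$

**Remark 1.** For linear rewards with parameters and features in the unit ball of $\mathbb R^p$, both $d$ and $R_{\rm sq}$ are $O(p\log T)$, and both oracles are tractable (Russo and Van Roy, 2013; Foster et al., 2020). The regret is then $\tilde O(\sqrt{pK}\,(\sqrt T+C))$.

**Remark 2.** An attacker who displays a false context $\tilde x_t$ in place of $x_t$ is also covered. Apply Theorem 2 to the displayed contexts, with $c_t=\max_a|f^*(\tilde x_t,a)-f^*(x_t,a)|$. The regret on the true contexts is larger by at most $2C$.

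## 6 LOWER BOUND

We now show that the corruption term of Theorem 2 cannot be improved. The player may know $C$ and $d$ and may use unlimited computation. Only its oracle calls are counted.

**Theorem 3.** *There are absolute constants $c_0,c_1>0$ such that the following holds. Let $2\le K\le T$, and let $C,m,N,d$ be positive integers with*
$$N\ge(128mT)^4,\qquad d\ge c_0K(\ln N+\ln^2K).$$
*For every player that never makes more than $m$ oracle calls, there is an instance on which*
$$\mathbb E[R(T)]\ge c_1\min\Big\{C\sqrt{Kd},\ \sqrt{KCT},\ \frac T{\ln K}\Big\}.$$
*In this instance, $|\mathcal F|\le N+1$, the dimension is at most $d$, and the oracles are valid with $R_{\rm sq}=16\ln(N+1)+6$. The contexts are i.i.d. The attacker alters at most $C$ rounds and ignores the player's actions.*

The proof hides a random $f^*$ among $N$ random decoys. The functions that beat every decoy on a convex objective form a convex set, and this set has small probability under the decoy distribution. We need it to have small probability under the posterior of $f^*$ as well.

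Say that a distribution $P$ *folds onto* $Q$ if there are random vectors $U,U'$, i.i.d. conditionally on some random variable $Z$, such that $U\sim P$ and $(U+U')/2\sim Q$.

**Lemma 5.** *If $P_x$ folds onto $Q$ for every $x$ in a finite set $\mathcal X$, then every convex set $H$ satisfies*
$$\Big(\bigotimes_xP_x\Big)(H)\le\sqrt{Q^{\otimes\mathcal X}(H)}.$$

*Proof.* Taking the triples $(Z,U,U')$ independently over $x$ shows that the product folds onto $Q^{\otimes\mathcal X}$. By convexity and Jensen's inequality,
$$Q^{\otimes\mathcal X}(H)\ge\Pr(U\in H,\,U'\in H)=\mathbb E\big[\Pr(U\in H\mid Z)^2\big]\ge\Pr(U\in H)^2 .\qquad∎$$

The next lemma supplies a prior $P$ for the vector $f^*(x,\cdot)$, together with a rare attack. Under this attack, every posterior that one reward can produce folds onto the same $Q$.

**Lemma 6.** *Let $K=2^h$ with $h\ge1$, and let $\Delta\le1/(128h)$ be a power of two. There are distributions $P,Q$ on $(\Delta\mathbb Z\cap[-\frac1{16},\frac1{16}])^K$ and a set $\mathcal U$ with the following properties. Define $\phi(u)=-u$ on $\mathcal U$ and $\phi(u)=u$ elsewhere.*

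*(i) Both $P$ and $Q$ are at least $\frac14\delta_0+\frac14\mathrm{Unif}\{\pm\Delta\mathbf e_a:a\in[K]\}$, and $P(\mathcal U)\le512\Delta^2/K$.*

*(ii) For all $a\in[K]$ and $s\in\{-1,0,1\}$, the measure $P_{a,s}=(1+s\phi_a)P$ is a probability distribution that folds onto $Q$.*

Thus corrupting an $O(\Delta^2/K)$ fraction of the rounds hides a reward gap of $\Delta$.

**Remark 3.** For a player with $\mathrm{poly}(T,\ln|\mathcal F|)$ calls and large $T$, we can take $N$ polynomial in $T$. With $K=2$, $d=T$ and $C=\lceil\sqrt T\rceil$, that player suffers $\Omega(T^{3/4})$ on an instance where EXP4 suffers $\tilde O(\sqrt T)$.

**Remark 4.** For $T\ge K\ln N$, regret $\Omega(\sqrt{KT\ln N/\ln K})$ is unavoidable even without corruption (Agarwal et al., 2012, Theorem 5.1). That construction has at most $K\log_2N$ context–arm pairs, which also bounds its dimension. So under the conditions of Theorem 3, with enough calls to run CapCB, the optimal regret is
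$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{KT\ln N}+\min\{C\sqrt{Kd},\sqrt{KCT}\}\Big\}\Big).$$

## 7 CONCLUSION and FUTURE WORK

Restricting the player to regression oracles is free for clean rewards. Under corruption it raises the additional regret from $O(C)$ to $\tilde\Theta(\min\{C\sqrt{Kd},\sqrt{KCT}\})$. Square-loss oracles attain this rate without knowledge of $C$ or $d$, and general convex oracles do no better.

**Future Work:** Our lower bound is a black-box statement. It does not apply to non-convex oracles or to algorithms that use the structure of a particular class. It would also be useful to reduce the number of calls that CapCB makes and to close the logarithmic gaps.

## 8 SUPPLEMENTARY MATERIAL

We use a standard martingale inequality. Let $X_t$ be determined by the end of round $t$, and let $\lambda>0$ satisfy $|\lambda X_t|\le1$. Then with probability at least $1-e^{-\iota}$, for all $n$,
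$$\sum_{t\le n}(\mathbb E_tX_t-X_t)\le\lambda\sum_{t\le n}\mathbb E_tX_t^2+\iota/\lambda.\tag{3}$$
Indeed, $e^{-u}\le1-u+u^2$ for $|u|\le1$. Hence $\exp\sum_{t\le n}(\lambda\mathbb E_tX_t-\lambda X_t-\lambda^2\mathbb E_tX_t^2)$ is a supermartingale, and Ville's inequality applies.

### 8.1 Proof of Lemma 1

We use $B\ge4\sqrt{KT}\ge4K$ and $v_t(a)\le T/B$ throughout.

**Sum of widths.** Call the minimizer in (1) for a plausible $\theta$ its *witness*. A witness $f$ satisfies $S_t(f)\le2B$ and $|f(x_t,a)-\theta|\le\sqrt2/T$.

Let $n$ be the last round with a proposal, and fix any witness $f_0$ from that round. Then $S_t(f_0)\le2B$ for all $t\le n$.

Order the pairs $i=(t,a)$ with $t\le n$ lexicographically, and write $z_i=(x_t,a)$, $v_i=v_t(a)$ and $W_i=W_t(a)$. Of the witnesses of $\theta_{\min}$ and $\theta_{\max}$, let $f_i$ be the one farther from $f_0$ at $z_i$. Put $D_i=|f_i(z_i)-f_0(z_i)|$. Then $W_i\le2D_i+5/T$. Separating the earlier rounds from round $t$ gives
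$$\sum_{k\le i}v_k\big(f_i(z_k)-f_0(z_k)\big)^2\le2S_t(f_i)+2S_t(f_0)+\frac{4KT}B\le9B.\tag{4}$$

Fix $\alpha\ge1/T$ and let $J=\{i:D_i>\alpha\}$. Select each $i\in J$ independently with probability $v_i\alpha^2/(18B)$, which is at most $1/2$ by (4). Keep a selected $i$ if
$$\sum_{\text{selected }k<i}\big(f_i(z_k)-f_0(z_k)\big)^2\le\alpha^2.$$
This sum is independent of whether $i$ is selected, and by (4) its mean is at most $\alpha^2/2$. By Markov's inequality, a selected index is kept with probability at least $1/2$. The kept points form an eluder sequence, so there are at most $d$ of them. Taking expectations gives
$$\sum_{i\in J}v_i\le36Bd/\alpha^2.$$

We also have $\sum_iv_i\le KT^2/B$. Splitting the following integral at $1/T$,
$$\sum_iv_iD_i^2=\int_0^22\alpha\sum_{i:D_i>\alpha}v_i\,d\alpha\le\frac KB+72Bd\ln(2T).$$
Since $W_i^2\le8D_i^2+50/T^2$, we conclude that
$$\sum_{t,a}v_t(a)W_t(a)^2\le\frac{58K}B+576Bd\ln(2T)\le625Bd\ln(2T).\tag{5}$$

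**Size of the cap.** In a capped round, continuity gives $\sum_av_t(a)W_t(a)=\Lambda_t$. Also $\sum_av_t(a)\le K/\tau_t$. The bound $W_t(a)\le2$ and the Cauchy–Schwarz inequality give, respectively,
$$\tau_t\le\frac{2K}{\Lambda_t},\qquad\tau_t\le\frac K{\Lambda_t^2}\sum_av_t(a)W_t(a)^2.\tag{6}$$
Suppose that the value $\Lambda$ is doubled. Summing (6) over its capped rounds and using (5), we get
$$B<\frac{2KT}\Lambda\qquad\text{and}\qquad B<\frac{625KBd\ln(2T)}{\Lambda^2}.$$
Hence $2\Lambda\le\bar\Lambda$. The initial value $1$ is also at most $\bar\Lambda$.

**Sum of the $\tau_t$.** Since $\bar\Lambda\le\sqrt{KT}\le T$, the cap takes at most $1+\ell\le2\ell$ values. By Step 6 and (6), the capped rounds of each value contribute at most $B+2K\le2B$. The uncapped rounds contribute at most $B$ in total. ∎

### 8.2 Proof of Lemma 2

Let $e_t(a)=f^*(x_t,a)-\hat f_t(a)$ and $A_t=\sum_av_t(a)e_t(a)^2$, so that $S_{n+1}(f^*)=\sum_{t\le n}A_t$. The conditional probability that the copy appends an example with arm $a$ in round $t$ is $v_t(a)/\Gamma$, where
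$$\Gamma=\frac{\gamma B^2}{B_0^2}=\frac B{4(R_{\rm sq}+32\iota)}.$$

Set $X_t=0$ if no example is appended. Otherwise set
$$X_t=(\hat f_t(a_t)-\tilde y_t)^2-(f^*(x_t,a_t)-\tilde y_t)^2=e_t(a_t)^2+2e_t(a_t)\big(\tilde y_t-f^*(x_t,a_t)\big).$$
Then $|X_t|\le4$ and $|X_t|\le4|e_t(a_t)|$, so $\mathbb E_tX_t^2\le16A_t/\Gamma$. The online oracle guarantees $\sum_{t\le n}X_t\le R_{\rm sq}$ for all $n$.

Suppose that $S_t(f^*)\le B$. For every arm $a$, the grid value nearest to $f^*(x_t,a)$ is then plausible. So the copy does not retire, and $f^*(x_t,a)\in I_t(a)$. Consider the product $e_t(a)(\tilde y_t-f^*(x_t,a))$ when arm $a$ is appended.

* If $\hat f_t(a)$ lies above $I_t(a)$, then $e_t(a)<0$ and $\tilde y_t=-1$, so the product is nonnegative.
* If $\hat f_t(a)$ lies below $I_t(a)$, then $e_t(a)>0$ and $\tilde y_t=1$, so the product is nonnegative.
* Otherwise $|e_t(a)|\le W_t(a)$ and $\tilde y_t=y_t$, so the product has conditional mean at least $-c_tW_t(a)$.

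The value $c_t$ is fixed before the player's draws. Step 3 and Lemma 1 therefore give
$$\mathbb E_tX_t\ge\frac1\Gamma\Big(A_t-2c_t\sum_av_t(a)W_t(a)\Big)\ge\frac{A_t-2\bar\Lambda c_t}\Gamma .$$

Now work on the event (3) with $\lambda=1/32$, and argue by induction from $S_1(f^*)=0$. If $S_t(f^*)\le B$ for all $t\le n$, then
$$\frac1\Gamma\sum_{t\le n}\Big(\frac{A_t}2-2\bar\Lambda c_t\Big)\le R_{\rm sq}+32\iota .$$
By (2), this yields $S_{n+1}(f^*)\le B/2+4\bar\Lambda C\le B$. ∎

### 8.3 Proof of Theorem 1

By the AM–GM inequality,
$$|e_t(a)|\le\frac1{v_t(a)}+\frac{v_t(a)e_t(a)^2}4\le g_t(a)+\tau_t+\frac{A_t}4 .$$
For an optimal arm $a^*$ and any arm $a$, it follows that
$$f^*(x_t,a^*)-f^*(x_t,a)=g_t(a)-g_t(a^*)+e_t(a^*)-e_t(a)\le2g_t(a)+2\tau_t+\frac{A_t}2 .$$
Moreover $\sum_ap_t(a)g_t(a)\le K/\gamma=B/T\le\tau_t$. Hence $r_t\le4\tau_t+A_t/2$. Lemmas 1 and 2 give $\rho_t\le20\ell B+B/2\le21\ell B$. ∎

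### 8.4 Proof of Lemma 3

Fix a copy $j$. Apply (3) to both signs of $X_t=\pm\mathbf 1\{j_t=j\}y_t/q_{t,j}$, with $X_t=0$ once the copy is inactive. Both $|X_t|$ and $\mathbb E_tX_t^2$ are at most $4^j$.

Take $\lambda=2^{-j}\sqrt{\iota/T}$. This choice is admissible because $16\cdot2^j\sqrt{T\iota}\le B_j\le T$. With probability at least $1-2e^{-\iota}$, in every round $t$ in which the copy proposes,
$$\Big|G_{t,j}-\sum_{s\le t}\sum_ap_{s,j}(a)\tilde f_s(a)\Big|\le2^{j+1}\sqrt{T\iota}\le B_j/8 .$$
Replacing $\tilde f_s$ by $f^*(x_s,\cdot)$ changes the sum by at most $C$. This proves (a).

Intersect these events with the events of Lemma 2 for all copies $i\ge j^*$. The total failure probability is at most $3\ell e^{-\iota}\le1/T$. A copy $i\ge j^*$ then never retires. While it is active, Theorem 1, part (a) and (2) show that every active $j>i$ has
$$G_{t,j}-G_{t,i}\le21\ell B_i+B_j/2\le22\ell B_j .$$
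So the copy is never stopped, which proves (b). ∎

### 8.5 Proof of Lemma 6

**Layers.** Identify the arms with the leaves of a complete binary tree of depth $h$. A *block* is the set of leaves below a node. Let $L=h+\log_2\frac1{16\Delta}$ and $\eta_l=\Delta2^{\max(0,l-h)}$, so that $\eta_L=1/16$.

For $0\le l\le L$, define a distribution $\nu_l$ as follows. Choose a uniform block of size $2^{\min(l,h)}$, put independent uniform values $\pm\eta_l$ on it, and put zero elsewhere. Thus the support doubles up to layer $h$, and the amplitude doubles afterwards. The $\nu_l$ are symmetric and have disjoint supports, none of which contains $0$. Let $\mathcal U$ be the support of $\nu_L$.

For $1\le l\le L$, draw $V_l\sim\nu_{l-1}$. If $l\le h$, let $\xi_l$ have independent uniform values $\pm\Delta$ on the sibling of the block of $V_l$, and zero elsewhere. If $l>h$, let $\xi_l=V_l$. Define the random two-point distribution
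$$\pi_l=\tfrac12\big(\delta_{V_l+\xi_l}+\delta_{V_l-\xi_l}\big).$$
Then $\mathbb E\pi_l=\nu_l$ for $l\le h$, and $\mathbb E\pi_l=\frac12(\nu_l+\delta_0)$ for $l>h$.

Let $\sigma_a(u)=\operatorname{sign}(u_a)\in\{-1,0,1\}$. We claim that
$$\mathbb E\big[\sigma_a(V_l)(\delta_{V_l}-\pi_l)\big]=\sigma_a\nu_{l-1}-\tfrac12\sigma_a\nu_l.\tag{7}$$
The first term is immediate. For the second term there are two cases.

* If $l\le h$, draw $U\sim\pi_l$. Given $U$, the vector $V_l$ is the restriction of $U$ to one of the two child blocks, each with probability $1/2$. So $\mathbb E[\sigma_a(V_l)\mid U]=\sigma_a(U)/2$.
* If $l>h$, the atom at $2V_l$ contributes $\frac12\sigma_a\nu_l$. The atom at $0$ contributes nothing, because $\mathbb E\sigma_a(V_l)=0$.

**Masses.** Set
$$w_1=\frac\Delta4,\qquad w_{l+1}=w_l\Big(\frac12+8\eta_l\Big),\qquad\mu_0=\frac14,\qquad\mu_l=8w_l\quad(1\le l\le L).$$
Since $\sum_{l=1}^{L-1}\eta_l\le h\Delta+\frac1{16}\le\frac18$, we have $w_l\le\frac{e^2}2\Delta2^{-l}\le4\Delta2^{-l}$ for $l\le L$. Using $2^L=K/(16\Delta)$, we get
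$$\sum_{l\ge1}\mu_l\le32\Delta\le\frac14,\qquad\mu_L\le\frac{512\Delta^2}K .$$
Define
$$P=\sum_{l=0}^L\mu_l\nu_l+\Big(1-\sum_{l=0}^L\mu_l\Big)\delta_0,\qquad Q=P-\sum_{l=1}^Lw_l\,\mathbb E[\pi_l-\delta_{V_l}].$$
We have $P(\{0\})\ge1/2$. Passing from $P$ to $Q$ removes no mass from layer $0$, at most $2\Delta$ from the origin, and at most $w_l\nu_l$ from layer $l\geq1$. This proves (i).

**Folding.** The weights satisfy
$$w_1=\mu_0\eta_0,\qquad w_{l+1}-\frac{w_l}2=\mu_l\eta_l\quad(1\le l<L),\qquad\frac{w_L}2=\mu_L\eta_L.$$
Multiplying (7) by $w_l$ and summing therefore gives
$$\sum_lw_l\,\mathbb E\big[\sigma_a(V_l)(\delta_{V_l}-\pi_l)\big]=\sum_{l<L}\mu_l\eta_l\sigma_a\nu_l-\mu_L\eta_L\sigma_a\nu_L=\phi_aP .$$
In particular, $\phi_aP$ has total mass zero. Since $|\phi_a|\le1/16$, the measure $P_{a,s}$ is a probability distribution with $P_{a,s}\ge P/2$. Put $\omega_l=w_l(1-s\sigma_a(V_l))\in[0,2w_l]$. Then
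$$P_{a,s}-Q=\sum_l\mathbb E\big[\omega_l(\pi_l-\delta_{V_l})\big].\tag{8}$$
Moreover,
$$2\sum_l\mathbb E[\omega_l\pi_l]\le4\sum_lw_l\,\mathbb E\pi_l\le\tfrac12\sum_{l\ge1}\mu_l\nu_l+8\Delta\,\delta_0\le P/2\le P_{a,s}.$$
Hence $P_{a,s}=\kappa+2\sum_l\mathbb E[\omega_l\pi_l]$ for a nonnegative measure $\kappa$. This writes $P_{a,s}$ as a mixture of point masses, weighted by $\kappa$, and of two-point distributions $\pi_l$.

Let $Z$ be a random component of this mixture, and draw $U,U'$ independently from $Z$. For a point mass, the midpoint is that point. For $\pi_l$, the midpoint has law $\frac12\pi_l+\frac12\delta_{V_l}$. So $(U+U')/2$ has law
$$\kappa+\sum_l\mathbb E\big[\omega_l(\pi_l+\delta_{V_l})\big]=P_{a,s}-\sum_l\mathbb E\big[\omega_l(\pi_l-\delta_{V_l})\big],$$
which equals $Q$ by (8). ∎

### 8.6 Proof of Theorem 3

We may assume that $K=2^h$. Otherwise we use the largest power of two below $K$ and make the other arms duplicates of arm 1. This preserves the dimension and the convexity of queries, and it changes the bound by a constant factor.

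**Parameters.** Choose $c_0$ so that $d\ge2^{18}Kh^2$ and $d\ge400K\ln N$. Let
$$\Delta_0=\min\Big\{\frac1{512h},\ \max\big\{\sqrt{K/d},\sqrt{KC/T}\big\}\Big\},$$
and let $\Delta$ be the power of two in $[\Delta_0,2\Delta_0)$. Then $\sqrt{K/d}\le\Delta\le1/(256h)$. Put
$$T'=\min\Big\{T,\ \Big\lfloor\frac{KC}{2^{16}\Delta^2}\Big\rfloor\Big\}\ge1 .$$
Up to an absolute constant, $\Delta T'$ is at least $\min\{\Delta T,KC/\Delta\}$. Furthermore,
$$\Delta T\ge\min\Big\{\frac T{512h},\sqrt{KCT}\Big\},\qquad\frac{KC}\Delta\ge\frac12\min\big\{C\sqrt{Kd},\sqrt{KCT}\big\}.$$
The regret of each round is nonnegative. It therefore suffices to force expected regret $\Delta T'/32$ in the first $T'$ rounds, and we consider only those rounds.

**A random instance.** Take $P,Q,\mathcal U,\phi$ from Lemma 6. Contexts are uniform on a set $\mathcal X$ of size $64T^2$. Independently draw $f^*\sim P^{\otimes\mathcal X}$ and decoys $f^1,\dots,f^N\sim Q^{\otimes\mathcal X}$, and let $\mathcal F$ consist of these functions.

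Clean rewards lie in $\{-1,1\}$ and have mean $f^*(x_t,a)$. The attacker negates the rewards in the first $C$ rounds with $f^*(x_t,\cdot)\in\mathcal U$. Each such round has $c_t=1/8$.

**The oracles.** The convex oracle, which also answers least-squares calls, returns the first minimizer in the order $f^1,\dots,f^N,f^*$.

The online oracle runs exponential weights on the decoys and rounds its prediction to the nearest multiple of $1/T$. It does so until $f^*$ has strictly smaller loss than every decoy on a prefix of the sequence. After the first such prefix, it starts a fresh run of exponential weights on all of $\mathcal F$.

Rounding costs at most $2$ in total. At the switch, $f^*$ leads the best decoy by at most $4$. The two runs cost at most $8\ln(N+1)$ each, so the stated $R_{\rm sq}$ is valid.

For the analysis, insert before each online call one least-squares call for every nonempty prefix of its sequence. There are now at most $n=2mT$ calls.

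**An ideal experiment.** Run the player with the same randomness and two changes: the oracles ignore $f^*$, and the attacker has no budget limit. If call $i$ of this experiment has a convex objective $\Phi_i$, define the convex set
$$H_i=\Big\{f\in\mathbb R^{\mathcal X\times[K]}:\Phi_i(f)<\min_j\Phi_i(f^j)\Big\}.$$
The real and ideal experiments coincide unless $f^*$ lies in some $H_i$, or more than $C$ rounds have $f^*(x_t,\cdot)\in\mathcal U$.

The contexts are distinct with probability at least $127/128$. Condition on a sequence of distinct contexts and on the player's random seed. We bound three bad events in the ideal experiment.

**(a) The budget is exceeded.** By Markov's inequality, this has probability at most $T'P(\mathcal U)/C\le1/128$.

**(b) Some $H_i$ contains $f^*$.** Given the decoys, $a_t$ is a function of $y_1,\dots,y_{t-1}$. The conditional probability that $f^*=u$ and that the reward sequence is $y$ is therefore
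$$\prod_xP(u(x,\cdot))\prod_{t\le T'}\frac{1+y_t\phi_{a_t}(u(x_t,\cdot))}2 .$$
By Lemma 6(ii), summing over $u$ gives $2^{-T'}$. Hence $y$ is uniform and independent of the decoys. Given $y$ and the decoys, $f^*$ has a product law, with factor $P_{a_t,y_t}$ at $x_t$ and factor $P$ at the other contexts. The sets $H_i$ are then fixed, so Lemmas 5 and 6 give
$$\Pr(f^*\in H_i\mid y,\text{decoys})\le\sqrt{Q^{\otimes\mathcal X}(H_i)}.\tag{9}$$

We bound the right side by sample compression (Littlestone and Warmuth, 1986). Fix $y$, which leaves the decoys i.i.d. Each reply is a decoy or one of $2T+1\le N$ grid values, so it can be encoded by a symbol in $[N]$.

For a string $\varsigma\in[N]^i$ with $i\le n$, run the player with rewards $y$ and the replies that $\varsigma$ encodes. If call $i$ is convex, let $H(\varsigma)$ be the set on which its objective is strictly smaller than at the reply. In every other case, let $H(\varsigma)$ be empty.

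The set $H(\varsigma)$ depends only on the decoys named in $\varsigma$. At least $N/2$ other decoys are independent of it. Let $\zeta=4n\ln N/N$. The probability that $H(\varsigma)$ contains no decoy and has $Q^{\otimes\mathcal X}$-measure above $\zeta$ is at most $e^{-\zeta N/2}=N^{-2n}$.

There are at most $2N^n$ strings. Every $H_i$ equals some $H(\varsigma)$ and contains no decoy. So with probability at least $1-2/N$, all the $H_i$ have measure at most $\zeta$. By (9) and $N\ge2^{24}n^4$, event (b) has probability at most
$$\frac2N+n\sqrt\zeta=\frac2N+2\sqrt{\frac{n^3\ln N}N}\le\frac1{128}.$$

**(c) The dimension exceeds $d$.** Let $r=\lfloor d/2\rfloor$, so that $r\ge160K\ln N$ and $r\ge K/(8\Delta^2)$. Suppose that there is an eluder sequence of length $2r$. By the definition, its points are distinct and so are its functions $f_0,\dots,f_{2r}$. Its scale satisfies $\alpha<1/8$.

Let $\mathcal Z$ be the set of its first $r$ points. All function values are multiples of $\Delta$. Hence each of $f_{r+1},\dots,f_{2r}$ differs from $f_0$ on at most $\alpha^2/\Delta^2\le r/(8K)$ points of $\mathcal Z$.

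Now fix a set $\mathcal Z$ of $r$ points and the indices of these $r+1$ functions, and condition on $f_0$. Consider a context that has $r_x\geq1$ arms in $\mathcal Z$. By Lemma 6(i), each other function disagrees with $f_0$ on one of those arms with probability at least $r_x/(4K)$. To see this, use the uniform component if $f_0$ vanishes on those arms, and use $\delta_0$ if it does not.

These events are independent across contexts and functions, and for each function their probabilities sum to at least $r/(4K)$. By the Chernoff bound, one function has at most $r/(8K)$ disagreements with probability at most $e^{-r/(32K)}$. Since $K|\mathcal X|\le N$, a union bound shows that event (c) has probability at most
$$N^r(N+1)^{r+1}e^{-r^2/(32K)}\le\big(N^4e^{-r/(32K)}\big)^r\le\frac1N\le\frac1{128}.$$

**Regret.** In the ideal experiment, $f^*(x_t,\cdot)$ has law $P$ and is independent of $a_t$. By Lemma 6(i), with probability at least $(K-1)/(8K)\ge1/16$ it equals $\Delta\mathbf e_a$ for some $a\ne a_t$. Such a round has regret $\Delta$.

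The number of these rounds is at most $T'$ and has mean at least $T'/16$. Outside events (a)–(c), the real experiment coincides with the ideal one and the dimension is at most $d$. Removing the conditioning, we obtain in the real experiment
$$\mathbb E\big[R(T)\,\mathbf 1\{\mathcal F\text{ has dimension at most }d\}\big]\ge\frac{127}{128}\Big(\frac1{16}-\frac3{128}\Big)\Delta T'\ge\frac{\Delta T'}{32}.$$
Therefore some realization of $(f^*,f^1,\dots,f^N)$ has dimension at most $d$ and expected regret at least $\Delta T'/32$. ∎
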